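\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\newcommand{\up}{{\uparrow}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{Characterization of weighted games by the number of shift-minimal winning types: three trades for two types, no bound for three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freixas, Freixas and Kurz proved that a complete simple game with one type of shift-minimal winning coalitions, or with two types of voters, is weighted as soon as it is $2$-invariant trade robust. They asked how long the trades must be when there are $r\ge2$ types of shift-minimal winning coalitions. We answer this for every $r$. For $r=2$, and any number of types of voters, a complete simple game is weighted if and only if it is $3$-trade robust. For every $r\ge3$ and $m\ge2$ there is a complete simple game with exactly $r$ shift-minimal winning types which is $m$-trade robust but not $(m+1)$-trade robust. We also prove the conjectured list of the $2$-trade robust non-weighted games with $r=2$ and three types of voters, and we show that a $2$-trade robust complete game has at most $2r^2+r+1$ types of voters.
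\end{abstract}

\section{Introduction}

Deciding whether a voting rule can be described by weights and a quota is a basic problem on simple games. In threshold logic it appears as the problem of linear separability. The classical answer, due to Elgot~\cite{Elg} and Chow~\cite{Cho} and put in the language of games by Taylor and Zwicker~\cite{TZ92}, is that weights exist unless some winning coalitions can exchange members so that all of them become losing.

Consider for instance a board of three professors, three assistants and five students. A motion passes if it has four supporters, among them two staff members and at least one professor. It also passes if it has five supporters, among them a staff member. Three winning coalitions, each with one professor, one assistant and two students, can be regrouped into the three professors, the five students, and the three assistants with one student. These all lose, so the rule is not weighted. No exchange between only two coalitions shows this.

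In general very many coalitions are needed. Bounds in terms of the number of voters were given by Gvozdeva and Slinko~\cite{GS} and by Kawana and Matsui~\cite{KM}, and Han~\cite{Han} recently determined the asymptotics of the logarithm of the worst case. It is therefore of interest to find classes of games, with arbitrarily many voters, in which short trades decide weightedness.

Complete simple games have two natural parameters: the number $t$ of types of voters and the number $r$ of types of shift-minimal winning coalitions. The second one counts the alternative clauses of the rule, so that our board has $t=3$ and $r=2$. Herranz~\cite{Her} proved that $2$-trade robustness is conclusive for $t=2$. Freixas, Freixas and Kurz~\cite[Theorems 5.3 and 5.9]{FFK} proved that for $t=2$, and also for $r=1$, even the $2$-invariant trade robustness of Freixas and Molinero~\cite{FM} is conclusive. The games with $r=1$ are the conjunctive hierarchical games of~\cite{GHS}, and their uniform analogues, the shifted matroids, were treated by Partida~\cite{Par}. The cases $t=2$ and $r=1$ are also the ones recorded by Einy and Haimanko~\cite[Remark 2]{EH}.

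For $r=2$ it was asked in \cite[Question 8.2]{FFK} whether $3$-trade robustness is conclusive.\footnote{Statements of \cite{FFK} are numbered as in the arXiv version.} For $r=2$ and $t=3$ this was conjectured, together with a list of the games which need trades of length three, and checked by computer for up to $20$ voters \cite[Conjecture 8.4]{FFK}. It was also asked for which $r$ the shortest trades can have every length \cite[Question 8.6]{FFK}. We settle these three problems. Our main result is that, among the non-weighted complete games with a given $r$, the supremum of the length of a shortest trade is
\[
 3\quad\text{for } r=2,\qquad\qquad \infty\quad\text{for every } r\ge3 .
\]
Together with the known value $2$ for $r=1$, this covers all values of $r$.

The paper is organized as follows. Section~\ref{sec:term} fixes the terminology, and Section~\ref{sec:diag} translates trades into statements on Young diagrams. Section~\ref{sec:two} shows that $2$-trade robustness is conclusive when $t$ is large compared with $r$. Section~\ref{sec:main} contains the characterization for $r=2$ (Theorem~\ref{thm:main}) and the classification for $t=3$ (Theorem~\ref{thm:class}). The games with $r\ge3$ are constructed in Section~\ref{sec:long} (Theorem~\ref{thm:long}). Open problems and a conclusion follow.

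\section{Terminology and known characterizations}\label{sec:term}

A \emph{simple game} $G$ on $N=\{1,\dots,n\}$ is a family of \emph{winning} coalitions which is closed under taking supersets, contains $N$ and does not contain $\emptyset$. The other coalitions are \emph{losing}. The game is \emph{weighted} if there are non-negative weights and a quota such that the winning coalitions are those whose weight reaches the quota.

A \emph{trade of length $m\ge 1$} consists of $m$ winning and $m$ losing coalitions, repetitions allowed, such that every player occurs equally often in the two lists. Let $\tau(G)$ be the least length of a trade, with $\tau(G)=\infty$ if there is none. The game is \emph{$m$-trade robust} if $\tau(G)>m$.

\begin{theorem}[\cite{Cho,Elg,TZ92}]\label{thm:TZ}
A simple game $G$ is weighted if and only if $\tau(G)=\infty$.
\end{theorem}

Player $i$ is \emph{at least as desirable} as player $j$ if a winning coalition containing $j$ but not $i$ always stays winning when $j$ is replaced by $i$. The game is \emph{complete} if any two players are comparable. Then $N$ splits into classes $N_1,\dots,N_t$ of equally desirable players, the \emph{types of voters}, of sizes $\overline n=(n_1,\dots,n_t)$. Both classes and players are numbered from the most to the least desirable.

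The \emph{type} of a coalition $S$ is $(|S\cap N_1|,\dots,|S\cap N_t|)$. One type \emph{dominates} another if each of its partial sums is at least as large. The winning types which are minimal for domination are called \emph{shift-minimal}. They are the $r$ rows of a matrix $\mathcal M$, and a type is winning if and only if it dominates a row. The converse is due to Carreras and Freixas.

\begin{theorem}[\cite{CF}]\label{thm:CF}
Let $t\ge2$, and let the rows of $\mathcal M=(m_{p,i})$ be integer vectors between $0$ and $\overline n$, none of which dominates another. Suppose that for each $i<t$ some row has $m_{p,i}>0$ and $m_{p,i+1}<n_{i+1}$. Then the rows are the shift-minimal winning types of a complete game whose classes have sizes $\overline n$.
\end{theorem}

A complete game is \emph{$m$-invariant trade robust} if it has no trade of length at most $m$ whose winning coalitions all have shift-minimal types. Every $m$-trade robust complete game has this property.

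\section{Complete simple games and Young diagrams}\label{sec:diag}

We use the standard identification of the shift order with the inclusion order of Young diagrams, see e.g.~\cite{Sam}. Throughout, $G$ is complete.

\subsection{Diagrams}

Order $\mathbb Z^2$ componentwise. A point $x=(x_1,x_2)$ lies in \emph{row} $x_1$, in \emph{column} $x_2$ and on the \emph{diagonal} $d(x)=x_2-x_1$. Put $x^\pm=x\pm(1,1)$. The points of $P=\{1,\dots,n\}^2$ are called \emph{cells}, and $\up x=\{y\in P:y\ge x\}$. A \emph{diagram} is a downward closed subset of $P$, and its maximal cells are its \emph{corners}. We write $X(l)$ for the number of cells of $X$ on diagonal $l$.

Add players $n+1,\dots,2n$ who never affect the outcome. The $n$-subsets $\{s_1<\dots<s_n\}$ of the enlarged player set correspond bijectively to the diagrams, by
\[
 X=\{(i,j)\in P:\ j\le n+i-s_i\}.
\]
For $0\le l<n$, the value $X(l)$ is the number of members among the first $n-l$ players. We call $X$ winning or losing according to its coalition. Every coalition of $G$ is represented, after it has been filled up with added players.

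For each row of $\mathcal M$ take the coalition of that type which uses the last players of each class, and fill it up with the last added players. The resulting $r$ diagrams are the \emph{generators}. No generator contains another, and a diagram is winning if and only if it contains a generator.

Let $K$ be the set of diagonals which carry a corner of a generator. Each of them has the form $n-(n_1+\dots+n_i)$. From now on, sums and inequalities of diagrams refer to the vectors $(X(l))_{l\in K}$, and $e_l$ denotes a unit vector. A diagram $X$ contains a generator $A$ if and only if $X\ge A$. So $K$ cuts the $2n$ players into $|K|+1$ consecutive \emph{blocks}, and the outcome depends only on the number of members in each block. In particular
\begin{equation}\label{eq:Kt}
 |K|\le t\le |K|+1 .
\end{equation}

Let $\rho_X(l)$ be the first cell of diagonal $l$ outside $X$. If $X$ contains all cells of the diagonal, let $\rho_X(l)$ be the next point of the diagonal, which is outside $P$. Thus $\rho_X(l)^-\in X$, unless $\rho_X(l)$ is the first cell of its diagonal. As $l$ grows, the row of $\rho_X(l)$ does not increase and its column does not decrease. Hence
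\begin{equation}\label{eq:interval}
 \{l\in K:\ \rho_X(l)\ge y\}\ \text{ is an interval of $K$, for every cell $y$.}
\end{equation}

We shall sometimes \emph{transpose} the picture, that is, exchange rows and columns. This preserves the statements of the last paragraph. There is one asymmetry. In the original picture the diagonals in $K$ run from the first row to the last column, while in the transposed picture they run from the first column to the last row.

\subsection{Certificates and arcs}

A \emph{certificate of length $m$} is an inequality $X_1+\dots+X_m\le Y_1+\dots+Y_m$, in which the $X_i$ are generators and the $Y_i$ are losing diagrams. The following lemma is of a known kind, compare \cite[Lemma 4.1]{FFK} and \cite[Lemma 4.4]{Par}.

\begin{lemma}\label{lem:cert}
There is a trade of length $m$ if and only if there is a certificate of length $m$.
\end{lemma}

\begin{proof}
A trade gives a certificate when each winning diagram is replaced by a generator inside it.

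Conversely, take a certificate and describe its coalitions by their numbers of members in the blocks. Let $\nu_i$ be the size of block $i$, and let $p_i$ and $q_i$ be the totals of the winning and of the losing side in this block. The partial sums of $p$ are at most those of $q$, and the full sums agree. Suppose $p\ne q$. Let $i$ be the first index with $p_i<q_i$, and let $j>i$ be the first index with $p_j>q_j$. If possible, move a member of a winning coalition from block $j$ to block $i$, or a member of a losing coalition from block $i$ to block $j$. This keeps the outcomes and the inequalities between the partial sums, and it reduces their total difference.

If neither move is possible, then every winning coalition is full in block $i$ or empty in block $j$, and every losing coalition is empty in block $i$ or full in block $j$. This gives the contradiction
\[
 q_i/\nu_i>p_i/\nu_i\ge p_j/\nu_j>q_j/\nu_j\ge q_i/\nu_i .
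\]
So we arrive at $p=q$. In each block, deal out the players in cyclic order to the winning coalitions, one coalition after the other. Do the same for the losing coalitions, starting from the same player. Deleting the added players leaves a trade.
\end{proof}

Let $x$ be a corner of a generator $X$, and let $L$ be a losing diagram containing $X\setminus\{x\}$. If $l\in K$ and $\rho_X(l)\in L$, we say that there is an \emph{arc} $d(x)\to l$. In this case $l\ne d(x)$ and $L-X\ge e_l-e_{d(x)}$. Adding these inequalities gives:

\begin{lemma}\label{lem:cycle}
If there is a directed cycle of $m$ arcs, then $\tau(G)\le m$.
\end{lemma}

Two cells $x,y$ are \emph{far} if $x\not\le y^+$ and $y\not\le x^+$. Among three pairwise incomparable cells the two outer ones are far. Therefore:

\begin{lemma}\label{lem:far}
A non-empty antichain without a far pair has at most two cells, and it contains a cell $z$ such that $y\le z^+$ for all its cells $y$.
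\end{lemma}

\section{A further case in which $2$-trade robustness is conclusive}\label{sec:two}

No complete game with $r=1$ and $t\ge5$ is $2$-trade robust, see \cite[Section 5.1]{FFK}. Arcs give a similar statement for every $r$.

\begin{theorem}\label{thm:types}
A complete simple game with $t>2r^2+r+1$ is not $2$-trade robust.
\end{theorem}

\begin{proof}
Let $G$ be $2$-trade robust and let $A$ be a generator. For every other generator $B$ choose a cell $y_B\in B\setminus A$, and put $Q=P\setminus\bigcup_B\up y_B$. A corner $a$ of $A$ with $a^+\ge y_B$ lies in the row or in the column just before that of $y_B$. A corner with $a^+\notin P$ lies in the last column. So $a^+\in Q$ holds for all but at most $2(r-1)+1$ corners.

If it held for three corners, two of them, say $a$ and $y$, would be far. The losing diagrams $Q\setminus\up a$ and $Q\setminus\up y$ would then give a cycle $d(a)\to d(y)\to d(a)$. Hence $A$ has at most $2r+1$ corners, and \eqref{eq:Kt} yields $t\le r(2r+1)+1$.
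\end{proof}

In particular, $t$ cannot be raised indefinitely while $r$ and a value $\tau\ge3$ are kept. So Lemma~6.5 of \cite{FFK} does not hold as stated. We make no use of it.

\section{The $3$-trade characterization for $r=2$}\label{sec:main}

In Lemmas~\ref{lem:thin}--\ref{lem:transposed} we assume that \emph{$G$ is complete, has exactly two generators $A$ and $B$, is $2$-trade robust, and is not weighted}. Thus there is no certificate of length two and no cycle of two arcs. We start from an arbitrary certificate and extract one of length three.

\subsection{The shape of the generators}

Call $B$ \emph{thin} if exactly one corner $b$ of $B$ lies outside $A$, and $b$ is the only cell of $B\setminus A$ on its diagonal. Thinness of $A$ is defined in the same way. If $B$ is thin, then all cells of $B\setminus A$ are $\le b$, we have $\rho_A(d(b))=b$, and
\begin{equation}\label{eq:BA}
 B(l)\le A(l)\qquad\text{for all } l\in K\setminus\{d(b)\}.
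\end{equation}
This is clear if $l$ carries a corner of $B$. If $l$ carries a corner $y$ of $A$ and $B(l)>A(l)$, then $y^+\in B\setminus A$. So $y\le b^-\in A$, which forces $y=b^-$ and $l=d(b)$. From \eqref{eq:BA} and $\rho_B(d(b))=b^+$ we obtain
\begin{equation}\label{eq:below}
 \rho_B(d(y))\le b^+\qquad\text{for every corner $y\le b$ of $A$.}
\end{equation}

\begin{lemma}\label{lem:thin}
The generators can be named so that $B$ is thin and the following statement is false:
\begin{itemize}
\item[$(*)$] $A$ is thin too, with corner $a$ outside $B$, and $B$ has a corner $c\le a$ with $b^+\in P\setminus\up c$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that neither generator is thin. Then $B$ has corners $b,b'$ outside $A$, possibly equal, with $B\setminus A\ge e_{d(b)}+e_{d(b')}$, and $A$ has corresponding corners $a,a'$. The diagrams $(A\cup B)\setminus\{a,b\}$ and $(A\cup B)\setminus\{a',b'\}$ are losing, and their sum is at least $A+B$. This is a certificate of length two, so one of the generators is thin.

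It remains to exclude that $(*)$ holds for both namings. In that case $A$ also has a corner $y\le b$ with $a^+\in P\setminus\up y$. As $c\in A\cap B$, the diagram $P\setminus\up c$ is losing. By \eqref{eq:below} it gives an arc $d(c)\to d(y)$. By symmetry there is an arc $d(y)\to d(c)$, a contradiction.
\end{proof}

Fix such a naming and translate the coordinates so that $b=(0,0)$. Let $J$ be the index of the last column. Let $\cC$ be the set of corners of $B$ other than $b$, and let $\cA$ be the set of corners of $A$ which are not in $\cC$. Then $\cC\subseteq A\cap B$, and the cells of $\cA\cap B$ are smaller than $b$. Put
\[
 L_c=P\setminus\up c\quad(c\in\cC),\qquad\qquad L_a=P\setminus(\up a\cup\up b)\quad(a\in\cA).
\]
These diagrams are losing, and every losing diagram is contained in one of them. We have $L_c\supseteq B\setminus\{c\}$ and $L_a\supseteq A\setminus\{a\}$. For $a\in\cA\setminus B$ we also have $L_a\supseteq B\setminus\{b\}$.

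By Theorem~\ref{thm:TZ} and Lemma~\ref{lem:cert} there are non-negative integers with
\begin{equation}\label{eq:cert}
 \alpha A+\beta B\le\sum_{y\in\cA\cup\cC}\gamma_yL_y,\qquad \alpha+\beta=\sum_y\gamma_y>0 .
\end{equation}
\emph{We may assume equality on diagonal $0$.} Indeed, take $a\in\cA\setminus B$, and add $B$ on the left and $L_a$ on the right. This lowers the slack on diagonal $0$ by one and lowers no other slack. Let
\[
 S=\{y:\gamma_y>0\},\qquad C=S\cap\cC .
\]

\begin{lemma}\label{lem:C}
The set $C$ is non-empty and has no far pair. For each $c\in C$ there is $x\in S$ with $c^+\in L_x$. After transposing if necessary, all $c\in C$ satisfy $c_1<0<c_2$.
\end{lemma}

\begin{proof}
Suppose $C=\emptyset$. Then no diagram on the right of \eqref{eq:cert} contains $b$, so diagonal $0$ gives $\beta=0$. For $y\in S$ the diagram $L_y$ has fewer cells than $A$ on diagonal $d(y)$. Hence $y^+\in L_x$ for some $x\in S$, that is, $y^+\in P\setminus\up b$ and $x\not\le y^+$. By Lemma~\ref{lem:far}, $S$ contains a far pair $x,y$. Then $y^+\in L_x$ and $x^+\in L_y$, which is a cycle of two arcs. So $C\ne\emptyset$.

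A cell $c\in C$ belongs to $A$ and to $B$, but not to $L_c$. So \eqref{eq:cert} on diagonal $d(c)$ shows that $c^+\in L_x$ for some $x\in S$. In particular $c^+\in P$, and a far pair in $C$ would again give a cycle of two arcs.

By Lemma~\ref{lem:far} some $c\in C$ satisfies $y\le c^+$ for all $y\in C$. The corresponding $x$ is then in $\cA$, so $c^+\not\ge b$. Since $c$ and $b$ are incomparable, we may transpose so that $c_1<0<c_2$, and then $c_1\le-2$. All cells of $C$ now lie in negative rows. Being incomparable with $b$, they lie in positive columns.
\end{proof}

We keep this position of the picture from now on.

\subsection{Cases which lead to a cycle}

\begin{lemma}\label{lem:first}
If $b^+\in L_y$ for some $y\in C$, then $\tau(G)=3$ and $|K|\ge4$.
\end{lemma}

\begin{proof}
Let $c'$ be the cell of $C$ with the largest column. Then $b^+\in L_{c'}$. Choose $c\in C$ with $y\le c^+$ for all $y\in C$, taking $c=c'$ if possible. If $c\ne c'$, then $c\not\le c'^+$, so that there is an arc $d(c)\to d(c')$. As in the previous proof, $c^+\in L_x$ for some $x\in\cA$, and $c_1\le-2$.

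Let $D$ consist of $0$ and of the diagonals of the cells in $\cA\cap B$. By \eqref{eq:below}, $L_{c'}$ gives arcs from $d(c')$ to all elements of $D$. We claim that there is an arc from an element of $D$ to $d(c)$.

If some $a\in\cA\setminus B$ satisfies $a\not\le c^+$, then $L_a$ contains $c^+$ and $B\setminus\{b\}$, which gives $0\to d(c)$. Otherwise all corners of $A$ outside $B$ are $\le c^+$. Then $x\in B$ and $d(x)\in D$. If $c^+\notin A$, then $L_x$ gives $d(x)\to d(c)$. If $c^+\in A$, then $c^+$ is the only corner of $A$ outside $B$, the generator $A$ is thin, and $c'\le c^+$. This is $(*)$, which has been excluded. The claim follows.

So there is a cycle of at most three arcs. Hence $c\ne c'$ and $\tau(G)=3$.

Suppose now that $|K|\le3$, so that $K=\{0,d(c),d(c')\}$. The cycle is then $0\to d(c)\to d(c')\to0$. There is no arc $0\to d(c')$, although $c'^+\in P\setminus\up b$. Therefore all corners of $A$ outside $B$ are $\le c'^+$. Since $c\not\le c'^+$, a corner of $A$ which is $\ge c$ lies in $B$ and thus equals $c$. Now $L_c$ contains $A\setminus\{c\}$ and $b$. This gives $d(c)\to0$ and a cycle of two arcs, a contradiction.
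\end{proof}

\emph{In the remaining lemmas we assume that $b^+\notin L_y$ for all $y\in C$.} If $|C|=2$, some cell of $C$ lies in a column $\ge2$, so $b^+\notin P$. As $b$ is not in the last column, we conclude:
\begin{equation}\label{eq:two}
 \text{if $|C|=2$, then $b$ is in the last row and the picture is transposed.}
\end{equation}

Let $V=(\cA\setminus\{b^-\})\cup C$. For $y\in V$ put $Z_y=A$ if $y\in\cA$, put $Z_y=B$ if $y\in C$, and let
\[
 v_y=L_y-Z_y .
\]
Then $v_y(d(y))=-1$, all other entries are non-negative, and $v_y(0)=0$. We write $y\Rightarrow l$ if $v_y(l)>0$. In this case there is an arc $d(y)\to l$. Call $l\in K$ \emph{$A$-open} if $\rho_A(l)\in P\setminus\up b$, and \emph{$B$-open} if $\rho_B(l)\in P$. Then
\begin{equation}\label{eq:arrow}
 y\Rightarrow l\quad\text{if and only if}\quad l \text{ is $Z_y$-open and } y\not\le\rho_{Z_y}(l).
\end{equation}
Let $\Gamma$ be the digraph on $V$ with an edge from $y$ to $y'$ whenever $y\Rightarrow d(y')$.

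\begin{lemma}\label{lem:second}
If $\Gamma$ has a directed cycle, then $\tau(G)=3$ and $|K|\ge4$.
\end{lemma}

\begin{proof}
A shortest cycle has no chords, so its vertices lie on distinct diagonals. None of these diagonals is $0$. It is therefore enough to show that the cycle has at most three vertices.

Let $y'$ be the successor of $y$ on the cycle. By \eqref{eq:interval} and \eqref{eq:arrow}, $d(y')$ is the smallest or the largest $Z_y$-open diagonal of the cycle. So the cycle has at most two vertices in $\cA$, and we are done if $|C|=1$.

Let $|C|=2$. By \eqref{eq:two} all diagonals in $K$ end in row $0$. Thus $l$ is $B$-open if and only if $\rho_B(l)$ lies in a row $\le0$. Moreover, $l$ is $A$-open if and only if $\rho_A(l)$ lies in a row $\le-1$. This is clear for $l\ge0$. A corner on a diagonal $l<0$ is smaller than $b$, so it is a corner of $A$. It is not $\le b^-$, hence it lies in row $0$, and $\rho_A(l)$ lies in row $1$.

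Both kinds of open diagonals therefore form final segments of $K$. So $d(y')$ is the smallest $A$-open, the smallest $B$-open, or the largest diagonal of the cycle. This leaves three possibilities for $y'$.
\end{proof}

\subsection{The acyclic case}

\emph{We now assume in addition that $\Gamma$ has no directed cycle.} If $b^-$ is a corner of $A$, put $\gamma_0=\gamma_{b^-}$ and $T=L_{b^-}=P\setminus\up b^-$. Otherwise put $\gamma_0=0$. Equality on diagonal $0$ in \eqref{eq:cert} means that $\beta=\sum_{c\in C}\gamma_c-\gamma_0$. With this, \eqref{eq:cert} becomes
\begin{equation}\label{eq:cert2}
 \sum_{y\in S\cap V}\gamma_yv_y\ \ge\ \gamma_0\,(2A-B-T),
\end{equation}
where the right-hand side is zero if $\gamma_0=0$. In that case every vertex of the non-empty set $S\cap V$ would have a predecessor in this set, and $\Gamma$ would have a cycle. So $\gamma_0>0$, and $b^-$ is a corner of $A$. Consequently
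\begin{equation}\label{eq:notb}
 \rho_A(l)\not\ge b\quad\text{and}\quad T(l)\ge A(l)\qquad\text{for } l\ne0 .
\end{equation}

Let $h\in A\cap B$ be any cell with $h_1<0<h_2$. The diagram $P\setminus\up h$ is losing and contains $b$. As there is no certificate of length two, the vector
\[
 g_h=2A-(P\setminus\up h)-T
\]
has a positive entry. To compute this vector, define
\[
 \mu(z)=\min(-1-z_1,\ J+1-z_2),\qquad \psi_h(z)=\min(z_1-h_1,\ z_2-h_2)-\mu(z).
\]
The function $\psi_h$ is non-decreasing, and $\psi_h(z^+)=\psi_h(z)+2$. For $z=\rho_A(l)$ we have
\begin{equation}\label{eq:psi}
 z_1\le-1\ \text{ and }\ g_h(l)=\psi_h(z)\quad\text{if } z\ge h,\qquad\qquad g_h(l)\le0\quad\text{if } z\not\ge h^+ .
\end{equation}
Indeed, if $z\ge h$, then $z_1\le-1$ by \eqref{eq:notb}. The first minimum in $\psi_h(z)$ counts the cells of $A\cap\up h$ on diagonal $l$, and $\mu(z)$ counts those of $T\setminus A$. If $z\not\ge h^+$, then $A\cap\up h$ misses the diagonal. We then use \eqref{eq:notb} for $l\ne0$, and $b\notin\up h$ together with $T(0)=A(0)-1$ for $l=0$.

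We next single out two cells $x$ and $c$. If $C=\{c\}$, subtracting $\gamma_0v_c$ from \eqref{eq:cert2} gives
\begin{equation}\label{eq:cert3}
 \beta v_c+\sum_{y\in (S\cap V)\setminus\{c\}}\gamma_yv_y\ \ge\ \gamma_0\,g_c .
\end{equation}
In this case let $U_0$ be the set of cells with a positive coefficient on the left of \eqref{eq:cert3}. It is non-empty, since $g_c$ has a positive entry. If $|C|=2$, let $U_0=S\cap V$. Call $l\in K$ \emph{reached} if $y\Rightarrow l$ for some $y\in U_0$, and put
\[
 U=U_0\cup\{y\in V:\ d(y)\text{ is reached}\}.
\]
As $\Gamma$ is acyclic, some $x\in U$ has no predecessor in $U$. Its diagonal is not reached, so $x\in U_0$. If $|C|=2$, let $c$ be a cell of $C$ with $d(c)\ne d(x)$. We abbreviate
\[
 k=d(x),\qquad \rho=\rho_A(k),\qquad g=g_c,
\]
and call $l\in K$ \emph{positive} if $g(l)>0$. Positive diagonals exist.

\begin{lemma}\label{lem:structure}
We have $g(k)=-1$, the diagonal $k$ is $A$-open and $B$-open, and $y\le\rho_{Z_y}(k)\le\rho$ for all $y\in U$. Every positive diagonal $l$ is reached and has $g(l)=1$. For $z=\rho_A(l)$ there is a corner $a$ of $A$ with $z^-\le a\le\rho$, and one of the following holds:
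\begin{itemize}
\item[\rm(R)] $z_1=\rho_1+1$, \ $z_2\le\rho_2$, \ $d(c)\le l<k$, \ and $\mu(z)=-1-z_1$;
\item[\rm(C)] $z_2=\rho_2+1$, \ $z_1\le\rho_1$, \ $k<l\le d(c)$, \ and $\mu(z)=J+1-z_2$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that $g(k)<0$ and that positive diagonals are reached. For $|C|=1$ this can be read off \eqref{eq:cert3}. For $|C|=2$, the right-hand side of \eqref{eq:cert2} is $\gamma_0(g+v_c)$. At a diagonal $l$ which is not reached the left-hand side is non-positive, and it is negative for $l=k$ and for $l=d(c)$. At such a diagonal $v_c(l)=0$, except that $v_c(d(c))=-1$. Both claims follow.

Since $g(k)<0$, the diagram $A$ does not contain all cells of diagonal $k$. So $k$ is $A$-open by \eqref{eq:notb}. By \eqref{eq:BA} we have $\rho_B(k)\le\rho$, so $k$ is also $B$-open. The choice of $x$ and \eqref{eq:arrow} now give $y\le\rho_{Z_y}(k)\le\rho$ for $y\in U$.

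Let $l$ be positive. By \eqref{eq:psi} we have $c\le z^-\in A$. Let $a\ge z^-$ be a corner of $A$. Then $a\in V$, because $a\ne b^-$ and because $a\in\cC$ forces $a=c$. Further $g(d(a))=\psi_c(a^+)\ge\psi_c(z)>0$. So $a\in U$, and $c\le a\le\rho$. Hence $z\le\rho^+$ and
\[
 1\le g(l)=\psi_c(z)\le\psi_c(\rho^+)=g(k)+2\le1 .
\]
Thus $g(l)=1$ and $g(k)=-1$, and each of the two minima in $\psi_c$ takes the same value at $z$ as at $\rho^+$.

Now $z\not\le\rho$ since $\psi_c(z)>\psi_c(\rho)$, and $z\ne\rho^+$ since $l\ne k$. So $z$ agrees with $\rho^+$ in one coordinate and is smaller in the other. In both minima, the argument which involves the common coordinate must then attain the minimum at $z$. If the row is common, this says $z_1-c_1\le z_2-c_2$ and $\mu(z)=-1-z_1$, which gives (R). A common column gives (C).
\end{proof}

\begin{lemma}\label{lem:single}
Let $|C|=1$. Then $x\in\cA$, and $x\Rightarrow l$ for every positive $l$. Hence
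\begin{equation}\label{eq:three}
 3A\le T+L_c+L_x .
\end{equation}
In case {\rm(R)} we also have $c\le\rho_B(k)$.
\end{lemma}

\begin{proof}
Both (R) and (C) give $k\ne d(c)$. So $x\in\cA$ and $\rho=x^+$. Let $l$ be positive, let $z=\rho_A(l)$, and suppose that $x\not\Rightarrow l$. Take $y\in U_0$ with $y\Rightarrow l$. If $y=c$, then $c\le\rho_B(k)$ by Lemma~\ref{lem:structure}. As $l$ lies between $d(c)$ and $k$, \eqref{eq:interval} gives $c\le\rho_B(l)$, contrary to \eqref{eq:arrow}. So $y\in\cA$, the diagonal $l$ is $A$-open, and
\[
 x\le z,\qquad y\not\le z,\qquad y\le x^+ .
\]

Consider case (R). Since $z^-\in A$ and $x+(1,0)\notin A$, we get $z=x+(2,0)$. The corner $a$ of Lemma~\ref{lem:structure} is not larger than $x$, so $a=z^-=x+(1,-1)$. Moreover $y_2=x_2+1$, and hence $y_1<x_1$. In case (C) the same holds with the coordinates exchanged. In both cases $d(a)=l$, and $a$ and $y$ are far.

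If $y^+\in P$, then $y^+\in P\setminus(\up a\cup\up b)$ by \eqref{eq:notb}. This gives $l\to d(y)$ and a cycle of two arcs. So $y^+\notin P$. This excludes case (C), where $y_1=\rho_1\le-1$ and $y_2<x_2$.

In case (R), the diagram $A$ contains all cells of diagonal $d(y)$, so $g(d(y))\ge0$. Since $y\in U_0$, inequality \eqref{eq:cert3} shows that $d(y)$ is reached. It is not $A$-open, so $c\Rightarrow d(y)$. On the other hand, $\rho_A(d(c))$ lies in a row $\le-1$ and, as $d(c)\le l$, in a column $\le z_2<y_2$. Thus $y\Rightarrow d(c)$, and again we have a cycle of two arcs.

This proves $x\Rightarrow l$ for all positive $l$. Together with $g(l)=1$ and $g(k)=-1$ it gives $v_x\ge g$, which is \eqref{eq:three}.

Finally, in case (R) the relation $x\Rightarrow l$ means that $z_2<x_2$. The argument just used for $y$ gives $x\Rightarrow d(c)$. So $c\not\Rightarrow k$, that is, $c\le\rho_B(k)$.
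\end{proof}

\begin{lemma}\label{lem:transposed}
The picture is not transposed. In particular $|C|=1$.
\end{lemma}

\begin{proof}
Suppose that it is transposed. Each diagonal $l\in K$ then ends in the last row, whose index is at least $0$. So $l\le J$, and $\mu(z)=-1-z_1<J+1-z_2$ for all points $z$ on these diagonals. Thus we are in case (R). We have $c\le\rho_B(k)$, by Lemma~\ref{lem:single} if $|C|=1$ and by Lemma~\ref{lem:structure} if $|C|=2$.

We claim that $k-1$ is not a positive diagonal. Otherwise $\rho_A(k-1)=\rho+(1,0)$ by (R). If $x\in\cA$, this puts $x+(1,0)$ into $A$, which is impossible. If $x\in C$, then $\rho_B(k-1)=x+(1,0)$. This point is $\ge x$, and it is $\ge c$ because $c\le x^+$ and $c_2<x_2$. Since also $\rho_A(k-1)\ge\rho\ge y$ for all $y\in U$, the diagonal $k-1$ is not reached. This contradiction proves the claim. As there is a positive diagonal, (R) now gives $s:=k-d(c)\ge2$.

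The point $\rho_B(k)$ lies in the row of $c$, since otherwise $\rho_B(k)^-$ would be a cell of $B$ larger than $c$. So $\rho_B(k)=c+(0,s)$. This is not the first cell of its diagonal, which lies in the first column. Therefore
\[
 h=c+(-1,s-1)
\]
belongs to $B$. As $h\not\le b$, it also belongs to $A$.

Choose $l$ with $g_h(l)>0$. Then $z=\rho_A(l)\ge h^+\ge c$ by \eqref{eq:psi}. Writing $z=c+(i,j)$, we have $j-i=l-d(c)$ and
\[
 g(l)=\min(i,j)+1+z_1,\qquad g_h(l)=\min(i+1,\,j-s+1)+1+z_1 .
\]
\begin{itemize}
\item If $l\le k-2$, then $j-s+1\le\min(i,j)-1$, so $g_h(l)\le g(l)-1\le0$.
\item If $l=k-1$, both minima equal $i$, so $g_h(l)=g(l)\le0$.
\item If $l\ge k$, then $z_1\le\rho_1$, so $g_h(l)\le(\rho_1-c_1+1)+1+\rho_1=g(k)+1=0$.
\end{itemize}
Each case is a contradiction. The last assertion follows from \eqref{eq:two}.
\end{proof}

We can now prove the main result of this section, which answers Question 8.2 of \cite{FFK}.

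\begin{theorem}\label{thm:main}
Let $G$ be a complete simple game with two shift-minimal winning types. Then $G$ is weighted if and only if it is $3$-trade robust.
\end{theorem}

\begin{proof}
A weighted game has no trades. Let $G$ be non-weighted. If $\tau(G)\le2$ we are done, so let the standing assumptions of this section hold. If Lemma~\ref{lem:first} or Lemma~\ref{lem:second} applies, then $\tau(G)=3$. Otherwise we are in the acyclic case, and Lemmas~\ref{lem:transposed} and~\ref{lem:single} provide the certificate \eqref{eq:three} of length three.
\end{proof}

The board of the introduction has $\overline n=(3,3,5)$, and $A$ and $B$ have the types $(1,1,2)$ and $(0,1,4)$. The trade described there is \eqref{eq:three}, with $T$, $L_c$ and $L_x$ of types $(3,0,0)$, $(0,0,5)$ and $(0,3,1)$.

\subsection{The games with three types of voters}

The two families below were found in \cite[Lemma 8.3]{FFK}, where it is stated without proof that they have $\tau=3$. They show that the number $3$ in Theorem~\ref{thm:main} is best possible. Our contribution is that the list is complete. Together with Theorem~\ref{thm:main}, this proves Conjecture 8.4 of \cite{FFK}.

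\begin{theorem}\label{thm:class}
A complete simple game with $r=2$ and $t=3$ is $2$-trade robust and not weighted if and only if, for some integer $u\ge2$, we have $n_1\ge2u-1$, $n_2\ge3$, and one of the following:
\begin{align*}
 &\text{\rm(I)}&& n_3=2u+1, && \mathcal M=\begin{pmatrix}u-1&1&u\\0&1&2u\end{pmatrix};\\
 &\text{\rm(II)}&& n_3\ge2u+1, && \mathcal M=\begin{pmatrix}n_1-(u-1)&n_2-1&n_3-u\\n_1-2(u-1)&n_2-1&n_3\end{pmatrix}.
\end{align*}
\end{theorem}

\begin{proof}
Let $G$ be $2$-trade robust and not weighted. By \eqref{eq:Kt} we have $|K|\le3$. So we are in the acyclic case, the picture is not transposed, and $C=\{c\}$. Then $b^+\in P$, and $b^+\notin L_c$ gives $c_2=1$. Further $K=\{0,k,d(c)\}$, and $l=d(c)$ is the only positive diagonal. Both $k$ and $l$ are greater than $0$. So diagonal $0$ corresponds to $N$, the smaller of $k,l$ to $N_1\cup N_2$, and the larger to $N_1$.

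Let $(p_1,p_2,p_3)$ and $(q_1,q_2,q_3)$ be the types of $A$ and $B$. Then $\sum q_i=\sum p_i+1$. If one of the three initial segments of $N$ contains $\sigma$ members and $\sigma'$ non-members of the coalition of $X$, then the value of $\rho_X$ on its diagonal is
\[
 \Bigl(\sigma-\sum p_i,\ J+1-\sigma'\Bigr).
\]
Write $z=\rho_A(l)=c+(u,u)$ with $u\ge1$. Then $A$ has $u-1$ more members than $B$ in the segment belonging to $l$. From $g(l)=1$ and $\mu(z)=\mu(\rho^+)$ we get $\mu(z)=u-1$ and $\mu(\rho)=u$. As $c$ is a corner of $B$, the last class of this segment contains a member of $B$, and the next class contains a non-member. As $c_2=1$, that is the only non-member of $B$ in $N$ after the segment.

\emph{Case} (R). Here $l$ belongs to $N_1\cup N_2$. From $z_1=\rho_1+1$ we get $p_2=1$. From $x\Rightarrow l$, that is $z_2\le\rho_2-2$, we get $n_2\ge3$. The values of $\mu$ give $p_3=u$ and $n_1-p_1\ge u$. The inequality $c\le\rho_B(k)$ gives $q_2=1$. Hence $p_1=q_1+u-1$, $q_3=2u$ and $n_3=2u+1$.

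If $q_1>0$, a diagram $L$ of type $(q_1-1,n_2,n_3)$ is losing and satisfies $L-B\ge e_0-e_k$. Since $T-A\ge e_k-e_0$, this gives a certificate of length two. So $q_1=0$. Finally $p_1\ge1$, because $x$ is a corner of $A$ on diagonal $k$. This is (I).

\emph{Case} (C). Here $l$ belongs to $N_1$. From $z_2=\rho_2+1$ we get $p_2=n_2-1$. From $x\Rightarrow l$, that is $z_1\le\rho_1-2$, we get $p_2\ge2$. The values of $\mu$ give $p_1=n_1-(u-1)$ and $p_3\ge u+1$. Further $q_1=n_1-2(u-1)\ge1$, $q_2=n_2-1$ and $q_3=n_3$, so $p_3=n_3-u$. Finally $u\ge2$, because $A\not\subseteq B$. This is (II).

For the converse, consider the identity
\[
 3\,(u-1,1,u)=(2u-1,0,0)+(0,0,2u+1)+(u-2,3,u-1).
\]
Read for the numbers of members in (I), and of non-members in (II), it is a certificate of length three. It remains to exclude certificates of length two.

In (I), describe a coalition by the partial sums $(X_1,X_2,X_3)$ of its type. Then $A=(u-1,u,2u)$ and $B=(0,1,2u+1)$. The only losing vector with $X_3>2u$ is $L=(0,0,2u+1)$. If $L$ occurs in the certificate, the other losing vector is at least $2A-L$, $A+B-L$ or $2B-L$, and each of these bounds makes it winning. Otherwise the left side is $2A$, and both losing vectors have $X_3=2u$. Each of them has $X_1\le u-2$ or $X_1\le X_2\le u-1$. The first coordinate forces $X_1=u-1$ for both, and then the second coordinate fails.

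In (II), use the partial sums $(Y_1,Y_2,Y_3)$ of the numbers of non-members, which reverses all inequalities. Then $A=(u-1,u,2u)$ and $B=(2u-2,2u-1,2u-1)$. The only losing vector with $Y_3<2u$ is $L=(2u-1,2u-1,2u-1)$. It cannot occur, since $2A-L$ has a negative entry, $A+B-L\le A$ and $2B-L\le B$. So the winning side is $2A$, and both losing vectors have $Y_3=2u$. Each of them has $Y_2\ge u+1$ or $Y_2\ge Y_1\ge u$. The second coordinate forces $Y_2=u$ for both, and then the first coordinate fails.
\end{proof}

\section{No bounded trade characterization for $r\ge3$}\label{sec:long}

We now show that Theorem~\ref{thm:main} has no analogue for any larger $r$. We use the familiar device of giving weights for which only a few coalitions are tied at the quota, and then deciding the ties suitably, see \cite{TZ95,GS,Han}. The point is to achieve this with three shift-minimal winning types.

\begin{lemma}\label{lem:three}
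For $m\ge3$ let $G_m$ be the complete simple game on $4m+1$ voters given by
\[
 \overline n=(m-1,\ m,\ m+1,\ m+1),\qquad
 \mathcal M=\begin{pmatrix}m-1&m&1&m\\ m-1&m-1&m&2\\ 0&m&m&m+1\end{pmatrix}.
\]
Then $G_m$ is $m$-trade robust, but not $(m+1)$-invariant trade robust.
\end{lemma}

\begin{proof}
Describe a coalition by the partial sums $Y=(Y_1,\dots,Y_4)$ of its numbers of non-members. It wins if and only if $Y$ is componentwise at most one of
\[
 W_1=(0,0,m,m+1),\qquad W_2=(0,1,2,m+1),\qquad W_3=(m-1,m-1,m,m).
\]
These vectors are pairwise incomparable, and the second row of $\mathcal M$ satisfies the last condition of Theorem~\ref{thm:CF} for all $i$. So $r=3$ and $t=4$. Put
\[
 w(Y)=Y_1+(m-1)Y_2+Y_3+(m^2-m-1)Y_4,\qquad q=m^3-m .
\]
Then $w(W_1)=q-1$ and $w(W_2)=w(W_3)=q$. All coefficients are positive. So winning vectors have $w\le q$, with equality only for $W_2$ and $W_3$. The vectors
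\[
 E_1=(1,1,1,m+1),\qquad E_2=(0,0,m+1,m+1),\qquad E_3=(0,m,m,m)
\]
are losing and have $w=q$. We claim that all other losing vectors have $w>q$. Let $Y$ be losing.
\begin{itemize}
\item If $Y_4\le m$, then $Y\not\le W_3$ and $Y_1\le m-1$ force $Y_2=m$. So $Y\ge E_3$.
\item If $Y_4=m+1$, then $Y$ is at least one of $E_1$, $E_2$, $(0,1,3,m+1)$ and $(0,2,2,m+1)$. The last two vectors have $w=q+1$ and $w=q+m-1$.
\item If $Y_4\ge m+2$, then $w(Y)\ge(m+2)(m^2-m-1)=q+m^2-2m-2>q$.
\end{itemize}
This proves the claim.

The two sides of a trade have the same sum of values of $w$. So every trade has the form
\[
 \alpha_2W_2+\alpha_3W_3=\gamma_1E_1+\gamma_2E_2+\gamma_3E_3,\qquad \alpha_2+\alpha_3=\gamma_1+\gamma_2+\gamma_3 .
\]
The fourth coordinate gives $\gamma_3=\alpha_3$, the first gives $\gamma_1=(m-1)\alpha_3$, and the second gives $\alpha_2=m\alpha_3$. The length is therefore a multiple of $m+1$.

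Conversely, $mW_2+W_3=(m-1)E_1+E_2+E_3$. Dealing out the players cyclically, as in Lemma~\ref{lem:cert}, gives a trade of length $m+1$ with shift-minimal winning coalitions.
\end{proof}

\begin{lemma}\label{lem:extend}
Let $G$ be a complete simple game with parameters $r$ and $t\ge2$ in which no single player wins, and let $s\ge0$. Then there is a complete simple game $G'$ with $r+s+1$ shift-minimal winning types and $\tau(G')=\tau(G)$. It has $t+1$ types of voters if $s=0$, and $t+2$ otherwise. Every trade of $G$ with shift-minimal winning coalitions extends to such a trade of $G'$ of the same length.
\end{lemma}

\begin{proof}
In front of the classes of $G$ put a first class of $s$ new players, omitted if $s=0$, and a second class of $2s+1$ new players. Consider a coalition with $i$ and $j$ members from these classes. It wins in $G'$ if $2i+j\ge2s+1$, or if $(i,j)=(s,0)$ and its old members win in $G$. The winning types are exactly those which dominate one of
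\[
 (i,\ 2(s-i)+1,\ 0,\dots,0)\quad(0\le i\le s),\qquad\qquad (s,0,\overline y)\quad(\overline y\text{ a row of }\mathcal M).
\]
These vectors are pairwise incomparable, since each $\overline y$ has sum at least $2$. Theorem~\ref{thm:CF} applies and gives the stated parameters.

Give weights $2s+3$ and $s+1$ to the players of the two new classes, and weight $0$ to the old players. The weight $(s+1)(2i+j)+i$ of a coalition exceeds $2s^2+3s$ if $2i+j\ge2s+1$. It equals this number for $(i,j)=(s,0)$, and it is smaller in all other cases. So all coalitions in a trade of $G'$ have $(i,j)=(s,0)$. The trades of $G'$ are thus the trades of $G$, with the first new class added to each coalition.
\end{proof}

\begin{theorem}\label{thm:long}
For all $r\ge3$ and $m\ge2$ there is a complete simple game with exactly $r$ shift-minimal winning types which is $m$-trade robust but not $(m+1)$-invariant trade robust. In particular it has $\tau=m+1$. The game can be chosen with four types of voters if $r=3$, and with at most six in general.
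\end{theorem}

\begin{proof}
For $m\ge3$ take $G_m$, and if $r\ge4$ apply Lemma~\ref{lem:extend} with $s=r-4$. For $m=2$ apply Lemma~\ref{lem:extend} with $s=r-3$ to the board of the introduction. That game is $2$-trade robust by Theorem~\ref{thm:class}, and its trade of length three has shift-minimal winning coalitions.
\end{proof}

So the values of $r$ asked for in Question 8.6 of \cite{FFK} are exactly those with $r\ge3$. Theorem~\ref{thm:long} also gives the sequences for invariant trade robustness whose existence for $r\ge5$ is Conjecture 6.3 of \cite{FFK}. The statement of that conjecture does not prescribe $t$, and we make no claim about it for $t=3$. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Trade tests for complete simple games with $r$ shift-minimal winning types.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
$r$ & least conclusive test & reference & never $2$-trade robust if\\
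\hline
$1$ & $2$-trade robustness & \cite{FFK} & $t>4$\\
$2$ & $3$-trade robustness & Theorems~\ref{thm:main}, \ref{thm:class} & $t>11$\\
$\ge3$ & none of bounded length & Theorem~\ref{thm:long} & $t>2r^2+r+1$\\
\hline
\end{tabular}
\end{table}

\section{Open problems}

For $t\ge4$ the cycles of Lemmas~\ref{lem:first} and~\ref{lem:second} are no longer excluded, so the proof of Theorem~\ref{thm:class} does not give a list.

\begin{question}
Which complete simple games with $r=2$ and $4\le t\le11$ are $2$-trade robust but not weighted?
\end{question}

The games of Lemma~\ref{lem:three} have $\tau=(n+3)/4$.

\begin{question}
For fixed $r\ge3$, how fast can $\tau(G)$ grow with the number of voters of a non-weighted complete game? Is the growth linear for $r=3$?
\end{question}

\begin{question}
Can the bound of Theorem~\ref{thm:types} be replaced by one which is linear in $r$?
\end{question}

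\section{Conclusion}

We have determined for which numbers $r$ of shift-minimal winning types the weightedness of complete simple games is decided by trades of bounded length. This happens exactly for $r\le2$. For $r=2$ the least sufficient length is three, however many voters and types of voters there are. For every $r\ge3$, each length from three on occurs as the length of a shortest trade. In the language of threshold logic, a regular function with two types of shift-minimal true vectors is a threshold function if and only if it is $3$-asummable, whereas with three such types no fixed order of asummability suffices.

\end{document}
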